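# A local lemma for the transportation problem with exclusionary side constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask when the exclusionary side constraints of a transportation problem with arbitrary real supplies and demands can be met at no extra cost. Given a plan that ignores these constraints, weight each arc by the probability that it lies in a flow-weighted random spanning forest of the plan. We prove that if the arcs in conflict with any used arc have total weight at most a small absolute constant, then the plan is a convex combination of conflict-free plans with exactly the same supplies and demands. This existence result holds for arbitrary conflicts between arcs, and extends to totally unimodular systems.

We also consider instances in which each supply node occurs in at most $\Delta$ pairs of each exclusionary set. A randomized polynomial-time algorithm finds a feasible solution whenever the supplies, truncated at the largest demand, add up to a large constant times $\Delta$ times that demand. For equal demands, this threshold is best possible up to the constant, for every supply vector.

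Keywords: Transportation problem; Exclusionary side constraints; Local lemma; Effective resistance; Discrepancy

## 1 Introduction

In the transportation problem, goods have to be shipped at minimum cost from supply nodes to demand nodes. In the transportation problem with exclusionary side constraints (TPESC), each demand node also names pairs of supply nodes that may not both deliver to it.

The model goes back to Cao [8], who used it to position containers in a yard; see Sun [27] for branch-and-bound methods. Goossens and Spieksma [12] proved that deciding feasibility is NP-complete already for two demand nodes. Ficker et al. [11] studied the version with conflicts at the supply nodes as well.

One of the reductions in [12] is our starting point. In it, every supply node occurs in just one excluded pair, and all the difficulty comes from the numbers, which have to add up exactly. It is therefore not clear that sparse exclusions are ever harmless for general supplies and demands. We give a local condition under which they are.

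The sufficient conditions known to us either concern integral quantities, counted unit by unit, or allow an error in the demands. Erdős and Spencer [10] treated the complete assignment problem with sparse conflicts, and Aigner-Horev et al. [3] found conflict-free Hamilton cycles in pseudorandom graphs. Haxell [19] gave the sharp degree condition for independent transversals. Costs were added by Aharoni et al. [2] and Graf et al. [13], and a matroid constraint by Aharoni and Berger [1].

For unit supplies and common exclusionary sets, feasibility is the subject of the Hajnal–Szemerédi theorem [15], which Birken [6] extended to unequal class sizes. For weighted, unsplittable items, Barman and Viswanathan [5] and Haviv [18] obtain classes of nearly equal weight.

### 1.1 Problem Statement

We are given supply nodes $i\in S$ with supplies $s_i>0$, demand nodes $j\in D$ with demands $d_j>0$, and unit costs $c_{ij}$. Total supply and total demand both equal $T$. A *plan* is a nonnegative matrix $x$ with row sums $s_i$ and column sums $d_j$. It *uses* the arc $(i,j)$ if $x_{ij}>0$.

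Each $j\in D$ has an exclusionary set $F_j$ of pairs of supply nodes. The arcs $(i,j)$ and $(i',j)$ are *in conflict* if $\{i,i'\}\in F_j$. A *feasible solution* is a plan that uses no two conflicting arcs. We write $N(e)$ for the set of arcs in conflict with $e$, and $N(H)=\bigcup_{e\in H}N(e)$. For a vector $p$ and a set $A$, we write $p(A)=\sum_{e\in A}p_e$.

Given a plan $x$, draw a maximal forest of used arcs with probability proportional to the product of its flows. Let $\tau_e$ be the probability that this forest contains $e$. These numbers can be computed by one matrix inversion, and they do not depend on the unit in which goods are measured.

### 1.2 Our results

Our main result (Section 2) is that there is an absolute constant $\gamma>0$ with the following property.

> If a plan $x$ satisfies $\tau(N(e))\le\gamma$ for every arc $e$ that it uses, then $x$ is a convex combination of feasible solutions.

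In particular, whatever the costs are, some feasible solution is no more expensive than $x$. Nothing is assumed about the number of nodes, the integrality or relative size of the supplies and demands, or the shape of the network used by $x$. Any pairs of arcs may be in conflict. Up to the value of the constant, the theorem contains the Latin transversal theorem of [10] and the weighted transversal theorem of [2]. The proof does not give a polynomial-time algorithm, and our $\gamma$ is extremely small.

In Section 3 we assume that each supply node occurs in at most $\Delta$ pairs of each $F_j$. We put $\nu=\sum_i\min\{1,s_i/\max_j d_j\}$. If $\nu\ge C\Delta$, with $C=3\cdot10^6$, a feasible solution can be found in expected polynomial time. If the demands are equal and $\nu<\Delta+1\le|S|$, some choice of exclusionary sets is infeasible. For $\nu=2\Delta$, deciding feasibility is NP-complete.

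## 2 TPESC with light exclusionary sets

A planner who ignores the exclusionary sets may hope to repair the resulting plan, provided that the conflicting arcs carry little flow. This hope can fail. Take supplies $1+\varepsilon,1+\varepsilon,1-2\varepsilon$, three unit demands, and $F_3=\{\{1,2\}\}$. Consider the plan
$$x_{11}=x_{22}=1,\qquad x_{13}=x_{23}=\varepsilon,\qquad x_{33}=1-2\varepsilon .$$
It is a vertex of the transportation polytope, so it is not a convex combination of feasible solutions, however small $\varepsilon$ is. The weights $\tau$ detect this, because both conflicting arcs have $\tau_e=1$.

We work in a more general setting. Let $B$ be a totally unimodular matrix with $r$ rows, rank $r$, and nonzero columns $b_e$, $e\in E$. Let $x\in\mathbb R^E$ be positive. Conflicts are given by any simple graph on $E$, and a vector is *conflict-free* if its support is independent in that graph. For a transportation plan, $E$ is the set of used arcs, and $B$ is their node-arc incidence matrix with one row deleted for each connected component.

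For $w\in\mathbb R_+^E$, define
$$L_w=\sum_e w_e\,b_eb_e^{\top},\qquad Z(w)=\{Bg:\ |g_e|\le w_e\text{ for all }e\}.$$
Thus $Z(w)$ is the set of imbalances that can be corrected by changing each flow by at most $w_e$. Put
$$L=L_x,\qquad R_e=b_e^{\top}L^{-1}b_e,\qquad \tau_e=x_eR_e .$$
By the Cauchy–Binet formula, $\det L_w$ is the sum of $\prod_{e\in J}w_e$ over all bases $J$. Since $\tau_e=x_e\,\partial(\log\det L_x)/\partial x_e$, this definition of $\tau$ agrees with that of Section 1.1. In a network, $R_e$ is the effective resistance of $e$, and the $\tau_e$ are the sampling weights of Spielman and Srivastava [26].

**Theorem 2.1** *There is an absolute constant $\gamma>0$ for which the following holds. Suppose that $\tau(N(e))\le\gamma$ for all $e\in E$. Then for every $c\in\mathbb R^E$ there is a conflict-free $z\ge0$ with $Bz=Bx$ and $c\cdot z\le c\cdot x$. If the polyhedron $\{z\ge0:Bz=Bx\}$ is bounded, then $x$ is a convex combination of its conflict-free vertices.*

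The proof uses absorption, in the sense of Rödl, Ruciński and Szemerédi. We first select a conflict-free *reserve* that is as well connected as $x$ and excludes very little (Lemma 2.3). We then make the remaining flow conflict-free in such a way that the reserve can correct the resulting imbalance exactly (Lemma 2.5). Both steps round one binary digit at a time, following Lovász et al. [21].

For a probability density $P$ and a vector $v$, let
$$\operatorname{sh}(P,v)=\tfrac12\int|P(y+v)-P(y)|\,dy .$$
This quantity is subadditive in $v$. The first lemma relates it to the resistances. The symbol $\preceq$ denotes the positive semidefinite order.

**Lemma 2.2** *Let $w\ge0$ be such that $L_w$ is positive definite.*

*(a) If $w'\ge0$ and $L_{w'}\preceq\alpha L_w$, then $Z(w')\subseteq\alpha Z(w)$.*

*(b) The uniform density $P$ on $Z(w)$ satisfies $\operatorname{sh}(P,tb_e)\le\frac12|t|\,b_e^{\top}L_w^{-1}b_e$ for all $e\in E$ and $t\in\mathbb R$.*

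**Proof.** (a) Each facet of the zonotope $Z(w)$ is parallel to $r-1$ independent columns of $B$. Complete these columns to a basis matrix. A row $\pi$ of its inverse is normal to the facet, and $\pi\cdot b_e\in\{0,\pm1\}$ for all $e$ by Cramer's rule. So the maximum of $|\pi\cdot y|$ over $Z(w)$ is $\sum_e w_e|\pi\cdot b_e|=\pi^{\top}L_w\pi$. Likewise, its maximum over $Z(w')$ is $\pi^{\top}L_{w'}\pi$. Hence $Z(w')$ satisfies all facet inequalities of $\alpha Z(w)$.

(b) The volume formula for zonotopes [25] and total unimodularity give
$$\operatorname{vol}Z(w)=2^r\sum_{|J|=r}|\det B_J|\prod_{e\in J}w_e=2^r\det L_w .$$
Let $w'$ arise from $w$ by adding $|t|/2$ to $w_e$. Both $Z(w)$ and $Z(w)+tb_e$ lie in $Z(w')+\frac t2b_e$. Therefore
$$\operatorname{sh}(P,tb_e)\le\frac{\det L_{w'}}{\det L_w}-1=\tfrac12|t|\,b_e^{\top}L_w^{-1}b_e .\qquad\square$$

To build the reserve we use the higher-rank form of the theorem of Marcus, Spielman and Srivastava [22], which is due to Cohen, Brändén and Bownik. The following statement is [7, Theorem 1.5], rescaled and with each matrix paired with a zero matrix.

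**(KS)** *Let $M_1,\dots,M_n$ be positive semidefinite, with $\sum_iM_i\preceq\alpha I$ and $\operatorname{tr}M_i\le\beta$ for all $i$. Then there are signs $\chi_i\in\{-1,1\}$ with $\|\sum_i\chi_iM_i\|\le6\sqrt{\alpha\beta}$.*

Repeated halving with such a bound is standard; see Harvey and Olver [17]. The additional difficulty here is that conflicts depend quadratically on the selection. From now on we fix
$$\eta=1/28,\qquad\theta=(\eta/10^4)^4 .$$

**Lemma 2.3** *Suppose that $\tau(N(e))\le\theta^2$ for all $e$, and let $\kappa\in\mathbb R_+^E$. Then there is a conflict-free $w\ge0$, with support $H$, such that the vector $\hat x$ equal to $x$ on $N(H)$ and to zero elsewhere satisfies*
$$\tfrac12L\preceq L_w\preceq2L,\qquad L_{\hat x}\preceq\eta L,\qquad\kappa\cdot w\le2\,\kappa\cdot x,\qquad\kappa\cdot\hat x\le\eta\,\kappa\cdot x .$$

**Proof.** Define
$$p^0_e=\frac{\tau_e}{\theta},\qquad A_e=\frac{\theta}{R_e}L^{-1/2}b_eb_e^{\top}L^{-1/2},\qquad A'_e=\sum_{f\in N(e)}p^0_fA_f .$$
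Then $p^0(N(e))\le\theta$, $\operatorname{tr}A_e=\theta$ and $\operatorname{tr}A'_e\le\theta^2$. For $p\ge0$ we track three matrices and one linear function:
$$X(p)=\sum_ep_eA_e,\qquad Y(p)=\sum_ep_eA'_e,\qquad Q(p)=\sum_ep_e\,p(N(e))A_e,$$
$$\varphi(p)=\sum_ep_e\Big(\frac{\kappa_ex_e}{p^0_e}+\frac1\theta\sum_{f\in N(e)}\kappa_fx_f\Big).$$
All four are monotone in $p$. We have $X(p^0)=I$, $Y(p^0)=Q(p^0)\preceq\theta I$ and $\varphi(p^0)\le2\kappa\cdot x$. Let
$$\operatorname{err}(p)=\max\{\|X(p)-I\|,\ \|Y(p)\|,\ \|Q(p)\|\}.$$
We shall find an integral $p\ge0$ with $\operatorname{err}(p)\le\eta$ and $\varphi(p)\le\varphi(p^0)$.

First round $p^0$ down to multiples of $2^{-n}$, with $n$ so large that the error is at most $\theta$. We then perform stages $t=n,\dots,1$. Put $h=2^{-t}$. Stage $t$ starts from a vector $p$ of multiples of $h$ with $\operatorname{err}(p)\le1$, and produces multiples of $2h$ in three steps.

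*Deleting.* Set $p_e=0$ simultaneously for all $e$ with $p(N(e))>h^{-1/2}$, and call the result $\bar p$. The part removed from $X$ is at most $\sqrt h\,Q(p)$. Hence $\operatorname{err}(\bar p)\le(1+\sqrt h)\operatorname{err}(p)$. Also $X(\bar p)\preceq2I$ and $Y(\bar p),Q(\bar p)\preceq I$.

*Grouping.* Let $O$ be the set of $e$ for which $\bar p_e$ is an odd multiple of $h$. Put $a=\theta^{1/4}h^{1/8}$ and $k=\lceil1/a\rceil$. As in Lovász's decomposition argument, partition $O$ into $k$ possibly empty classes with as few conflicts inside classes as possible. Each $e\in O$ then has at most
$$|N(e)\cap O|/k\le\bar p(N(e))/(hk)\tag{1}$$
neighbours in its own class, since otherwise moving $e$ would improve the partition.

*Signing.* Starting from $p=\bar p$, we treat the classes one after another, changing each coordinate in the class by $\pm h$. Thus $0\le p\le2\bar p$ throughout. For the current class $O'$, the current $p$, and $e\in O'$, let
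$$G_e=p(N(e))A_e+\sum_{f\in N(e)}p_fA_f,\qquad M_e=h\cdot\operatorname{diag}(A_e,A'_e,G_e).$$
Since $p(N(e))\le2h^{-1/2}$, we have $\operatorname{tr}M_e\le6\theta\sqrt h$. Since $h\le\bar p_e$, we have
$$\sum_{e\in O'}M_e\preceq\operatorname{diag}\big(X(\bar p),Y(\bar p),4Q(\bar p)\big)\preceq4I .$$
By (KS), there are signs with $\|\sum_{e\in O'}\chi_eM_e\|\le30a^2$. Add $h\chi_e$ to $p_e$ for $e\in O'$, after reversing all signs if this is needed to keep $\varphi$ from increasing.

The changes in $X$ and $Y$ are the first two blocks of $\sum\chi_eM_e$. The change in $Q$ is the third block plus the term
$$h^2\sum_{e\in O'}\ \sum_{f\in N(e)\cap O'}\chi_e\chi_fA_e\ \preceq\ \frac1k\sum_{e\in O'}\bar p_e\,\bar p(N(e))A_e ,$$
where we used (1). Summed over all classes, the right-hand sides are at most $Q(\bar p)/k\preceq I/k$. As $Q$ stays positive semidefinite, signing increases the error by at most $30ka^2+1/k\le61a$.

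So stage $t$ replaces the error by at most $(1+2^{-t/2})\operatorname{err}(p)+61\theta^{1/4}2^{-t/8}$. Both $\prod_{t\ge1}(1+2^{-t/2})$ and $\sum_{t\ge1}2^{-t/8}$ are less than $12$. The error therefore never exceeds
$$12\,(\theta+61\cdot12\,\theta^{1/4})\le10^4\theta^{1/4}=\eta .$$
In particular, all stages can be performed, and the final $p$ is integral.

Let $H=\{e:p_e>0,\ p(N(e))=0\}$, which is an independent set. Put $w_e=x_ep_e/p^0_e$ on $H$ and $w_e=0$ elsewhere. By integrality, $p(N(e))\ge1$ for every $e\notin H$ with $p_e>0$, and also for every $e\in N(H)$. Consequently
$$X(p)-Q(p)\preceq L^{-1/2}L_wL^{-1/2}\preceq X(p),\qquad L^{-1/2}L_{\hat x}L^{-1/2}\preceq Y(p),$$
and $\kappa\cdot w+\theta^{-1}\kappa\cdot\hat x\le\varphi(p)\le2\kappa\cdot x$. The four claims follow. $\square$

The second step rests on the signing principle with which Guo et al. [14] proved the Komlós conjecture. We use the form given by Karingula and Lovett [20, Lemma 1.4]. They state it for finitely supported distributions, so we repeat their argument for densities.

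**Lemma 2.4** ([14], [20]) *Let $P$ be a probability density on $\mathbb R^m$ with mean zero that vanishes outside a compact convex set $\Omega$. If $\operatorname{sh}(P,6v_i)\le1/3$ for $i=1,\dots,n$, then $\sum_i\chi_iv_i\in\Omega$ for some signs $\chi_i$.*

**Proof.** We allow any density $P$ of bounded support on $\mathbb R^m\times\{0,1\}^l$, with shifts acting on the first factor. Let $\mu$ be its mean. We show by induction on $n$ that $\mu+\sum_i\chi_iv_i\in\operatorname{conv}\{P>0\}$ for some signs. For $n=0$ this is a general property of means.

For $n\ge1$, let $P'(y,0)$ and $P'(y,1)$ be half the maximum and half the minimum of $P(y+3v_n)$ and $P(y-3v_n)$. Then $P'$ is a density with mean $(\mu,\beta)$, where $\beta=\frac12(1-\operatorname{sh}(P,6v_n))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$-distance, so $\operatorname{sh}(P',6v_i)\le1/3$. By induction, some point $(\mu+\sum_{i<n}\chi_iv_i,\ \beta)$ is a convex combination of points of $\{P'>0\}$.

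For each point $(y,0)$ of this combination, at least one of $y\pm3v_n$ lies in $\{P>0\}$. Moving these points there shifts the combination by $\alpha v_n$, where $|\alpha|\le3(1-\beta)\le2$. For each point $(y,1)$, both moves are available. These points have total weight $\beta\ge1/3$, so by splitting them we can add any shift between $-v_n$ and $v_n$. The total shift can thus be made equal to $v_n$ or to $-v_n$. $\square$

We also need [20, Lemma 4.1]: for every $m$ there is a symmetric density $P_0$ on $[-6,6]^m$ with $\operatorname{sh}(P_0,v)\le\|v\|_2/\sqrt{12}$ for all $v$.

**Lemma 2.5** *There is an absolute constant $K$ for which the following holds. Let $w,u\ge0$ and $\Lambda>0$ satisfy $L_w\succeq L/2$ and $\sum_{f\in N(e)}u_fR_f\le\Lambda$ for all $e$. Then for every $c\in\mathbb R^E$ there is a conflict-free $u'\ge0$, supported within the support of $u$, with*
$$c\cdot u'\le c\cdot u\qquad\text{and}\qquad B(u-u')\in K\Lambda\,Z(w).$$

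**Proof.** Write $Z=Z(w)$ and $a_e=b_e/R_e$. We start with a claim.

$(*)$ *Let $h,\rho>0$. Let each $y_i$ be a linear combination of the $a_e$ whose coefficients have absolute sum at most $h$, and let $q_i\in\mathbb R^E$ satisfy $\|q_i\|_2\le\rho$. Then there are signs with $\sum\chi_iy_i\in36hZ$ and $\|\sum\chi_iq_i\|_\infty\le72\rho$.*

Indeed, $b_e^{\top}L_w^{-1}b_e\le2R_e$. By Lemma 2.2(b) and subadditivity, the uniform density $P_1$ on $36hZ$ has $\operatorname{sh}(P_1,6y_i)\le1/6$. The dilate $P_2$ of $P_0$ by the factor $12\rho$ has $\operatorname{sh}(P_2,6q_i)\le1/6$. Lemma 2.4, applied to $P_1\times P_2$ and the vectors $(y_i,q_i)$, gives $(*)$.

Put $p_e=u_eR_e/\Lambda$. Then $p(N(e))\le1$ and $Bu=\Lambda\sum_ep_ea_e$. We modify $p$ in several steps and finally set $u'_e=\Lambda p_e/R_e$. Whenever we use $(*)$, we reverse all signs if necessary, so that the cost does not increase. No step enlarges the support.

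First round each $p_e$ to a multiple of $2^{-n}$, in the direction that does not increase the cost. For sufficiently large $n\ge19$, this changes $\sum p_ea_e$ by an element of $Z$ and leaves all $p(N(e))\le3/2$.

*Reducing the degrees.* We perform stages $t=n,\dots,19$, and maintain $p(N(e))\le2$ for all $e$ in the support of $p$. At the start of stage $t$, all coordinates are multiples of $h=2^{-t}$. So each element of the support has at most $2/h$ neighbours in the support.

For each $f$ such that $p_f$ is an odd multiple of $h$, let $y_f=ha_f$, and let $q_f$ be the indicator vector of the neighbours of $f$ in the support. Apply $(*)$ with $\rho=\sqrt{2/h}$, and add $h\chi_f$ to $p_f$. This changes $\sum p_ea_e$ by an element of $36hZ$. For $e$ in the support, it changes $p(N(e))$ by at most $72\sqrt{2h}$. The invariant is maintained because
$$\sum_{t\ge19}72\sqrt2\cdot2^{-t/2}<\tfrac12 .$$

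*Removing the last conflicts.* All coordinates are now multiples of $2^{-18}$, so the conflict graph on the support has maximum degree at most $2^{19}$. Its edges can be partitioned greedily into $2^{20}$ matchings. Each of its non-isolated vertices has $p_e\le2$.

Treat the matchings in order. For each pair $\{e,f\}$ of the current matching with $p_e,p_f>0$, take the vector $y=p_ea_e-p_fa_f$, with $q=0$. Given the sign $\chi$ that $(*)$ assigns to this pair, replace $(p_e,p_f)$ by $((1+\chi)p_e,(1-\chi)p_f)$. One of the two coordinates becomes zero and the other is doubled. Before the $k$-th matching, the coordinates involved are at most $2^k$. So this step changes $\sum p_ea_e$ by an element of $36\cdot2^{k+1}Z$.

In the end no conflict remains. The total change of $\sum p_ea_e$ lies in $KZ$, where $K=37+36\sum_{k=1}^{2^{20}}2^{k+1}$. $\square$

**Proof of Theorem 2.1.** Let $\gamma=\min\{\theta^2,\eta/(2K)\}$, and fix $c$. We first create a saving that will pay for all later errors; a similar device appears in [13]. By linear programming duality,
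$$\max\{-c\cdot y:\ By=0,\ |y|\le x\}=\min_\pi\sum_ex_e\,|c_e-\pi\cdot b_e| ,$$
where $|y|$ is taken coordinatewise. Replacing $c$ by $c-B^{\top}\pi$ does not change $c\cdot(z-x)$ when $Bz=Bx$. We may therefore assume that $\pi=0$ is optimal. With $\kappa=|c|$, we obtain $y$ such that
$$By=0,\qquad|y|\le x,\qquad c\cdot y=-\kappa\cdot x .$$

Take $w$, $H$ and $\hat x$ from Lemma 2.3. We now empty the arcs of $N(H)$ and put the flow $\eta w$ on the reserve. Let $g$ be the restriction of $x+y/2$ to $N(H)$, minus $\eta w$. Then $|g|\le2\hat x+\eta w$, and hence
$$\kappa\cdot|g|\le4\eta\,\kappa\cdot x,\qquad L_{|g|}\preceq4\eta L\preceq8\eta L_{x-\hat x}.$$
By Lemma 2.2(a), there is $g'$ with $Bg'=Bg$ and $|g'|\le8\eta(x-\hat x)$. Define $u$ by
$$u+\eta w=x+y/2-g+g' .$$
The vector $u$ vanishes on $N(H)$ and equals $x+y/2+g'$ elsewhere, so $0\le u\le2x$. Moreover,
$$B(u+\eta w)=Bx,\qquad c\cdot(u+\eta w)\le c\cdot x-(\tfrac12-12\eta)\,\kappa\cdot x .$$

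Apply Lemma 2.5 with $\Lambda=2\gamma$ to obtain $u'$. Since $2K\gamma\le\eta$, there is $g''$ with $Bg''=B(u-u')$ and $|g''|\le\eta w$. Set
$$z=u'+\eta w+g'' .$$
Then $z\ge0$ and $Bz=Bx$. The support of $z$ lies in the union of $H$ and the support of $u'$. Both sets are independent and the second avoids $N(H)$, so $z$ is conflict-free. Finally, $c\cdot g''\le2\eta\,\kappa\cdot x$, which gives
$$c\cdot z\le c\cdot x-(\tfrac12-14\eta)\,\kappa\cdot x=c\cdot x .$$

Suppose now that the polyhedron is bounded. Its conflict-free points form a union of faces, so their convex hull is the polytope spanned by the conflict-free vertices. We have shown that no hyperplane strictly separates $x$ from this polytope. Hence it contains $x$. $\square$

Let us return to transportation. Suppose that the network used by a plan $x$ is connected, and let $\lambda$ be the second smallest eigenvalue of its flow-weighted normalized Laplacian. The weighted degrees are the supplies and demands, so the standard spectral bound on effective resistance gives
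$$\tau_{ij}\le\frac{x_{ij}}{\lambda}\Big(\frac1{s_i}+\frac1{d_j}\Big).\tag{2}$$
In a well-connected plan, even a sparse one, it is thus enough that conflicting arcs carry small shares of their end nodes. An important example is the *proportional plan* $x^\circ_{ij}=s_id_j/T$.

**Corollary 2.6** *Let $\varepsilon>0$, and let $x$ be a plan with $x\ge\varepsilon x^\circ$. If*
$$\sum_{(i,j)\in N(e)}x_{ij}\Big(\frac1{s_i}+\frac1{d_j}\Big)\le\gamma\varepsilon\qquad\text{for all }e\in S\times D,$$
*then $x$ is a convex combination of feasible solutions. In particular, this holds for $x^\circ$ if $\sum_{(i,j)\in N(e)}(s_i+d_j)\le\gamma T$ for all $e$.*

**Proof.** The normalized adjacency matrix of $x^\circ$ has rank two and nonzero eigenvalues $\pm1$. So $\lambda\ge1$ for $x^\circ$, and by (2) its resistances are at most $1/s_i+1/d_j$. Since $L_x\succeq\varepsilon L_{x^\circ}$, the resistances of $x$ are at most $1/\varepsilon$ times as large. Now apply Theorem 2.1. $\square$

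The hypotheses of Corollary 2.6 are linear in $x$. Whenever they can be met, a linear program therefore certifies feasibility and gives an upper bound on the optimum of TPESC.

The last condition of the corollary has the right form for all supplies and demands. In any random plan with mean $x^\circ$, the arc $(i,j)$ is used with probability at least $x^\circ_{ij}/\min\{s_i,d_j\}\ge(s_i+d_j)/(2T)$. If the plan is always feasible, these probabilities add up to at most $1$ on each set of pairwise conflicting arcs. So when the conflict graph is a disjoint union of cliques, the same condition with $2$ in place of $\gamma$ is necessary for $x^\circ$ to be a convex combination of feasible solutions.

## 3 TPESC with exclusionary sets of bounded degree

In a storage yard, each row may have its own rules, while each type of container is incompatible with only a few others. Accordingly, we assume in this section that each graph $(S,F_j)$ has maximum degree at most $\Delta$, where $\Delta\ge1$. The relevant measure of size turns out to be
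$$\nu=\sum_{i\in S}\min\Big\{1,\ \frac{s_i}{\max_jd_j}\Big\}.$$
We begin with two obstacles for small $\nu$, and then describe an algorithm for large $\nu$.

**Theorem 3.1** *(a) Let all demands be equal, and let the supplies be arbitrary subject to $\nu<\Delta+1\le|S|$. Then some common exclusionary set of maximum degree $\Delta$ makes the instance infeasible.*

*(b) For each fixed $\Delta\ge1$, deciding feasibility is NP-complete for instances with common exclusionary sets and $\nu=2\Delta$.*

**Proof.** (a) Let $\delta$ be the common demand, and exclude all pairs among the $\Delta+1$ largest supply nodes. Let $q$ be the number of supplies of size at least $\delta$. Since $q\le\nu<\Delta+1$, all of these belong to the clique. In a feasible solution, the other $\Delta+1-q$ clique nodes deliver to distinct demand nodes, and these demand nodes are filled entirely from supplies smaller than $\delta$. This gives $\nu\ge q+(\Delta+1-q)$, a contradiction.

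(b) Membership in NP is clear. Take a Partition instance with sum $A$ and add $2\Delta$ copies of $A+1$, which does not change the answer. Use these numbers as demands. Take $2\Delta$ equal supplies. Each of them is at least $A+1$, so $\nu=2\Delta$. Let the common exclusionary set be the complete bipartite graph $K_{\Delta,\Delta}$. Each demand node must then be served from one side. So the instance is feasible exactly when the demands can be split into two parts of equal sum. $\square$

We now describe algorithm BUNDLE, for instances with $\nu\ge C\Delta$, where $C=3\cdot10^6$. It reduces the instance to demands of comparable size, and then assigns the supply nodes to the vertices of a fixed expander. Assigning sorted blocks bijectively is the strong colouring idea of Alon [4], which Haviv [18] used for weighted items. The use of a fixed, robustly matchable graph is due to Montgomery [24].

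To *serve* a demand node means to meet its demand, remove it, and decrease the supplies accordingly. Node $j$ can be served from any part of the supply that totals at least $(\Delta+1)d_j$: colour $(S,F_j)$ greedily with $\Delta+1$ colours and use the heaviest class.

**Phase 1: finding a scale.** We maintain an upper bound $\delta$ on the remaining demands such that the remaining supplies satisfy
$$\sum_i\min\{s_i,\delta\}\ge C\Delta\delta .\tag{3}$$
Initially $\delta=\max_jd_j$. Call a demand node *large* if $d_j>\delta/2$.

Suppose that fewer than $C\Delta/4$ nodes are large. By (3), we can set aside amounts $r_i\le\min\{s_i,\delta/2\}$ with total $C\Delta\delta/2$. Serve the large nodes from the rest of the supply, whose total never drops below $C\Delta\delta/4\ge(\Delta+1)\delta$. Then halve $\delta$ and repeat. The amounts set aside guarantee (3) for the new value.

By (3), some demand node always remains, so $\delta$ never drops below the smallest original demand. After polynomially many rounds, at least $C\Delta/4$ nodes are therefore large.

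**Phase 2: trimming.** Choose a set $J$ of exactly $C\Delta/4$ large nodes. By (3), we can set aside amounts $r_i\le\min\{s_i,\delta\}$ with total $d(J)-(\Delta+1)\delta$. Serve all nodes outside $J$ from the rest of the supply, whose total ends at exactly $(\Delta+1)\delta$.

As long as some supply exceeds $2\delta$, let it serve a node of $J$ on its own. Each such step uses more than $\delta/2$ of the supply that was not set aside, so there are at most $2(\Delta+1)$ steps. Put $k=10^5\Delta$, and serve further nodes, now from the whole supply, until exactly $6k$ remain. All supplies are now at most $2\delta$, and all demands lie in $(\delta/2,\delta]$. Let $T'$ be the remaining total.

**Phase 3: bundling.** Split the demand nodes into $k$ *groups* of six. The group demands lie in $(3\delta,6\delta]$. Sort the supplies, pad them with zeros, and cut the list into blocks of $k$. We shall assign each block bijectively to $k$ *bundles*.

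However this is done, the totals $\ell_a$ of the bundles differ by at most $2\delta$, because the ranges of the blocks add up to at most the largest supply. The average total exceeds $3\delta$, so any two totals are within a factor $3$ of each other.

Join the bundles to the groups by a $36$-regular bipartite multigraph whose second singular value is at most $2\sqrt{35}<12$. Such a graph exists for every $k$ [23], and can be constructed in polynomial time [9]. Allow each supply node to deliver to all demand nodes in the groups adjacent to its bundle.

These arcs always carry a plan. Indeed, suppose that no edge joins a set $U$ of bundles to a set $V$ of groups. The expander mixing lemma gives $|U||V|\le\frac19(k-|U|)(k-|V|)$. Using the factor $3$ for the bundles and the factor $2$ for the groups, we get
$$\ell(U)\,d(V)\le(T'-\ell(U))(T'-d(V)).$$
This is equivalent to $\ell(U)+d(V)\le T'$, which is Hall's condition for transportation.

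It remains to choose the bijections so that no two allowed arcs are in conflict. Choose them independently and uniformly at random. Call the event "$i$ goes to bundle $a$ and $i'$ goes to bundle $a'$" *bad* if $\{i,i'\}\in F_j$ for some $j$ whose group is adjacent to both $a$ and $a'$. A bad event has probability at most $1/(k(k-1))$, and each pair $(i,a)$ occurs in at most $6\cdot36^2\Delta=7776\Delta$ bad events.

Call two bad events *related* if they involve the same supply node, or the same bundle in the same block. Each is related to at most $4k\cdot7776\Delta$ events, itself included. The algorithmic local lemma for permutations of Harris and Srinivasan [16] avoids all bad events in expected polynomial time, provided that this number times the probability bound is at most $1/\mathrm e$. This is the case, because $4\mathrm e\cdot7776\Delta\le k-1$. A maximum flow computation on the allowed arcs completes the solution.

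This proves the next theorem.

**Theorem 3.2** *If each $F_j$ has maximum degree at most $\Delta$ and $\nu\ge C\Delta$, then the instance is feasible. For rational data, algorithm BUNDLE finds a feasible solution in expected polynomial time.*

For equal demands and any supply vector, the largest $\Delta\le|S|-1$ that guarantees feasibility thus lies between $\lfloor\nu/C\rfloor$ and $\nu-1$.

Algorithm BUNDLE ignores the costs, but it yields an additive guarantee when it is applied locally. Number the demand nodes $1,\dots,|D|$ in any order, and let
$$W=\sum_{j<|D|}\ \max_i|c_{i,j+1}-c_{ij}| .$$
For instance, if the demand nodes are consecutive positions along a line and costs are distances, then $W$ is at most the length of that line.

**Corollary 3.3** *Let the data be rational, let each $F_j$ have maximum degree at most $\Delta$, and let $M$ be the largest supply or demand. If $T\ge C\Delta M$, then a feasible solution whose cost exceeds the optimum of the ordinary transportation problem by at most $(2C\Delta+1)MW$ can be found in expected polynomial time.*

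**Proof.** Compute an optimal plan without exclusionary constraints. Cut $1,\dots,|D|$ into intervals whose total demands lie between $C\Delta M$ and $(2C\Delta+1)M$. Each interval, together with the amounts that the plan sends to it, is an instance in which all supplies and demands are at most $M$. It therefore has $\nu\ge C\Delta$, and we solve it with algorithm BUNDLE.

Every unit of supply stays within its interval. Its cost thus changes by at most the part of $W$ that belongs to this interval. Summing over the intervals gives the bound. $\square$
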